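\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pvar}{\bar p_{\mathrm{var}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The mean-field solution on the Nishimori line\\ for bounded spins on weighted hypergraphs}
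\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spin glasses on the Nishimori line with bounded scalar spins, an arbitrary product prior, and Gaussian interactions of bounded order on a hypergraph of bounded weighted degree. We assume neither a species structure nor ellipticity, and first order transitions are allowed. We prove that the replica symmetric formula for the quenched pressure is asymptotically exact whenever $\eps$, the sum of the squared weighted codegrees per site, tends to zero. For a common non-degenerate spin distribution and fields bounded away from zero, this condition is also necessary. The error is $O(\sqrt{\eps\log(1/\eps)})$ for pair interactions. It is $O(\sqrt{(K/N)\log(eN/K)})$ for $N$ spins in $K$ species with interactions of any bounded order. Over these two classes of models the rates are optimal up to the logarithm.
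\end{abstract}

\textbf{keywords}: Nishimori line, many-body spin glass, replica symmetry, finite-size corrections

\section{Introduction}
This paper asks which spin glasses on the Nishimori line \cite{Nis} are solved by the replica symmetric formula, and with what accuracy. Alberici, Camilli, Contucci and Mingione \cite{ACCM} proved the formula for Ising spins with pair interactions, divided into a fixed number $K$ of species with a positive semi-definite (elliptic) interaction matrix.

Ellipticity has since been removed: for layered systems in \cite{DBM}, for general spins and arbitrary pair interactions among $K$ groups by Behne and Reeves \cite{BR}, building on \cite{Ree}, and for finite-rank tensors of any order by Chen, Mourrat and Xia \cite{CMX}. These are the results closest to ours. In all of them the order parameter has a fixed dimension. Positive semi-definite variance profiles are treated in \cite{GKKZ}, and spatially coupled and Kac models in \cite{BDM,OO2}. De and Kunisky \cite{DK} give statistical and computational lower bounds for general profiles. As for rates, the argument of El Alaoui and Krzakala \cite{EK} gives an error $N^{-1/2}$, up to logarithms, for one species with pair interactions. The Hamilton--Jacobi estimates of \cite{Mou,CX} have smaller exponents. For non-convex models and variance profiles off the Nishimori line, see \cite{CIM,Hac}.

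We allow each set of at most $p$ sites its own coupling strength, provided the total strength at each site is bounded. Each spin has its own distribution on $[-1,1]$. The order parameter then has one component per site, and the consistency equation may have several competing stable solutions. Let $\kappa_{ij}$ be the total strength of the interactions containing two distinct sites $i$ and $j$, and let $\eps=N^{-1}\sum_{i\ne j}\kappa_{ij}^2$. We prove two theorems.
\begin{itemize}
\item Theorem \ref{thm:limit} shows that the pressure equals the replica symmetric value up to $O(\eps^{1/(4p)})$. If the spins have a common non-degenerate law and the fields are bounded away from zero, the error is at least of order $\eps^2$. In that case the formula is asymptotically exact \emph{if and only if} $\eps\to0$.
\item Theorem \ref{thm:rate} bounds the error, up to a logarithm, by $\sqrt\eps$ for pair interactions and by $\sqrt{K/N}$ for $K$ species of arbitrary sizes and any $p$. Both bounds are uniform across phase transitions. Proposition \ref{prop:sharp} shows that neither exponent can be improved in this generality.
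\end{itemize}

The lower bound on the pressure is the Gibbs--Bogoliubov inequality of Okuyama and Ohzeki \cite{OO1}. For the upper bounds we work with a small fractional moment of the partition function; such moments were studied for the SK model in \cite{Tal1}. The first theorem combines a decomposition according to the magnetization, as in \cite{EK}, with a fixed point device adapted from \cite{Ree} and a covering of the set of gradients. That covering and the condition $\eps\to0$ are modelled on the theory of the naive mean-field approximation for deterministic Hamiltonians \cite{CD,BM}. The second theorem follows the Hamilton--Jacobi viewpoint of \cite{Mou}. We derive a viscous differential inequality by the cavity method \cite{Tal2}, and then construct a supersolution in which convexity of the one-spin entropy replaces ellipticity.

Section \ref{sec:def} introduces the model, its correlation inequalities and the variational pressure. Section \ref{sec:cavity} derives the differential inequality. Section \ref{sec:solution} contains the two theorems and some examples, and Section \ref{sec:concl} translates them into the language of inference. The cavity estimate is proved in Appendix \ref{app:A}. Appendix \ref{app:B} treats the one-species models that attain our rates.

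\section{Definitions and basic properties}\label{sec:def}
Let $\Lambda=\{1,\dots,N\}$ and $p\ge2$. Below, $A$ and $A'$ range over the non-empty subsets of $\Lambda$ with at most $p$ elements, and $x_A:=\prod_{i\in A}x_i$. Fix couplings $\mu=(\mu_A)$ with $\mu_A\ge0$, and probability measures $\rho_i$ on $[-1,1]$. Let $\sigma_i^*\sim\rho_i$ and $z_A\sim\mathcal N(0,1)$ be independent, with expectation $\E$. The Hamiltonian, partition function and quenched pressure are
\begin{gather}
H_N(\sigma):=-\sum_A\Big(\sqrt{\mu_A}\,y_A\sigma_A-\frac{\mu_A}2\sigma_A^2\Big),\qquad y_A:=\sqrt{\mu_A}\,\sigma^*_A+z_A,\label{eq:H}\\
Z_\mu:=\int e^{-H_N(\sigma)}\prod_i\rho_i(d\sigma_i),\qquad \bar p_N:=\frac1N\E\log Z_\mu .\notag
\end{gather}
We write $\langle\cdot\rangle$ for the Gibbs average over independent replicas $\sigma^1,\sigma^2,\dots$. We regard $Z_\mu$ as a function of $y$, and denote by $\E^\circ$ the expectation under which $y$ is a standard Gaussian vector. Then $\E\,G(y)=\E^\circ[Z_\mu G(y)]$, and the Gibbs measure is the conditional law of $\sigma^*$ given $y$.

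For Ising spins, $\rho_i=\frac12(\delta_1+\delta_{-1})$, the gauge change $\sigma_i\mapsto\sigma_i\sigma_i^*$ turns \eqref{eq:H}, up to a constant, into $-\sum_AJ_A\sigma_A$ with independent $J_A\sim\mathcal N(\mu_A,\mu_A)$. The usual pressure of that Hamiltonian is $\bar p_N+\log2+\frac1{2N}\sum_A\mu_A$.

The couplings $\mu_{\{i\}}$ are the external fields. We identify a vector $\bQ\in\R^N$ with a family of couplings supported on singletons. Our standing assumption is that, for some $L\ge1$,
\begin{equation}\label{eq:L}
\sum_{A\ni i}\mu_A\le L\qquad\text{for all }i\in\Lambda .
\end{equation}
Unless stated otherwise, $C,C_0,C_1,\dots$ are positive constants depending only on $p$ and $L$. Set
\begin{equation}
\xi(\bx):=\sum_A\mu_Ax_A,\qquad \kappa_{ij}:=\partial_i\partial_j\xi(\one),\qquad \eps:=\frac1N\sum_{i,j}\kappa_{ij}^2 .
\end{equation}
Thus $\kappa_{ii}=0$, and $\kappa_{ij}=\sum_{A\ni i,j}\mu_A$ for $i\ne j$. On $[-1,1]^N$ we have $|\xi|\le LN$ and $|\partial_i\xi|\le L$. The Hessian $\nabla^2\xi$ has absolute row sums, and hence operator norm, at most $pL$ there. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and $\preceq$ for the order on symmetric matrices.

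The site magnetizations and overlaps are
\[
\bmm:=(\sigma_i\sigma_i^*)_{i\in\Lambda},\qquad \bq^{ll'}:=(\sigma_i^l\sigma_i^{l'})_{i\in\Lambda},\qquad \bq:=\bq^{12}.
\]

\subsection{Fractional moments and correlation inequalities}
In this subsection $\mu\ge0$ need not satisfy \eqref{eq:L}. Define
\[
f_0(\mu):=2\,\E\log Z_\mu,\qquad f_\theta(\mu):=\frac{2}{\theta(1+\theta)}\log\E Z_\mu^\theta\quad(0<\theta\le1).
\]
For $\theta\in[0,1]$ put $n:=1+\theta$, so that $\E Z_\mu^\theta=\E^\circ Z_\mu^n$, and let
\[
\E_\theta[\,\cdot\,]:=\frac{\E[Z_\mu^\theta\,\cdot\,]}{\E Z_\mu^\theta},\qquad \nu(\cdot):=\E_\theta\langle\cdot\rangle .
\]
Write $\partial_A=\partial/\partial\mu_A$. If $G$ is a bounded function of $k$ replicas, Gaussian integration by parts gives
\begin{multline}\label{eq:ibp}
\partial_A\E^\circ[Z_\mu^n\langle G\rangle]=\E^\circ\Big[Z_\mu^n\Big\langle G\Big(\sum_{l<l'\le k}q_A^{ll'}+(n-k)\sum_{l\le k}q_A^{l,k+1}\\
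+\frac{(n-k)(n-k-1)}2\,q_A^{k+1,k+2}\Big)\Big\rangle\Big].
\end{multline}
The self-overlaps are cancelled by the last term of \eqref{eq:H}. The formula extends by continuity to $\mu_A=0$ and can be iterated, so these averages are smooth up to the boundary.

\begin{lemma}\label{lem:corr}
Let $\theta\in[0,1]$ and $a_i:=(\int\sigma\,d\rho_i)^2$.
\begin{enumerate}
\item[(i)] $\partial_Af_\theta=\nu(q_A)=\E_\theta\langle\sigma_A\rangle^2\in[0,1]$.
\item[(ii)] With $\Gamma_{AA'}:=\langle\sigma_A\sigma_{A'}\rangle-\langle\sigma_A\rangle\langle\sigma_{A'}\rangle$,
\begin{equation}\label{eq:hess}
\partial_A\partial_{A'}f_\theta=\E_\theta\Gamma_{AA'}^2+2\theta\,\E_\theta\big[\Gamma_{AA'}\langle\sigma_A\rangle\langle\sigma_{A'}\rangle\big]+\frac{n\theta}2\Cov_{\E_\theta}\big(\langle\sigma_A\rangle^2,\langle\sigma_{A'}\rangle^2\big).
\end{equation}
In particular $f_\theta$ is convex, $\partial_A^2f_\theta\le4$, and $\nabla^2f_\theta\succeq\frac\theta2\big(\Cov_\nu(q_A,q_{A'})\big)_{A,A'}$.
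\item[(iii)] $\nu(q_i)\ge a_i-8\theta\sum_{A\ni i}\mu_A$.
\item[(iv)] Let $u_A\ge-\mu_A$ and $\mu_A':=(\mu_A+u_A)^2/\mu_A$, with $u_A=\mu'_A=0$ whenever $\mu_A=0$. Then
\[
\E_\theta\Big[\big\langle e^{\sum_Au_Am_A}\big\rangle^\theta\Big]\le\exp\Big(\frac\theta2\big(f_\theta(\mu')-f_\theta(\mu)\big)\Big).
\]
\end{enumerate}
\end{lemma}
For $\theta=0$ and Ising spins, (i) and \eqref{eq:hess} give the correlation inequalities of \cite{MNC}.

\begin{proof}
Part (i) is \eqref{eq:ibp} with $k=0$; for $\theta=0$, differentiate that identity in $n$ at $n=1$. The case $k=2$ gives
\[
\partial_{A'}\nu(q_A)=\nu\Big(q_A^{12}\Big(q_{A'}^{12}+2(n-2)q_{A'}^{13}+\frac{(n-2)(n-3)}2q_{A'}^{34}\Big)\Big)-\frac{n\theta}2\nu(q_A)\nu(q_{A'}).
\]
Substituting $\langle\sigma_A\sigma_{A'}\rangle=\Gamma_{AA'}+\langle\sigma_A\rangle\langle\sigma_{A'}\rangle$ yields \eqref{eq:hess}. Write its right side as $M_1+2\theta M_2+\frac{n\theta}2M_3$. All three matrices are positive semi-definite, the first by the Schur product theorem, and their diagonal entries are at most $1$. The covariance matrix of the $q_A$ under $\nu$ is $M_1+2M_2+M_3$. This proves (ii).

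For (iii), let $\ell=\sum_{A\ni i}\mu_A$. Changing $\sigma_i^*$ at fixed $z$ changes $\log Z_\mu$ by at most $2\ell$. The law of $\sigma_i^*$ under $\E_\theta$ therefore has density at least $e^{-2\theta\ell}$ with respect to $\rho_i$, so the two means differ by at most $4\theta\ell$. Now use $\nu(q_i)\ge(\E_\theta\langle\sigma_i\rangle)^2=(\E_\theta\sigma_i^*)^2$.

For (iv), observe that $Z_\mu\langle e^{\sum_Au_Am_A}\rangle$ is the function $Z_\mu$ evaluated at $y_A=\sqrt{\mu_A'}\,\sigma_A^*+z_A$. By H\"older's inequality its $\theta$-th moment satisfies
\[
\E^\circ[Z_{\mu'}Z_\mu^\theta]\le(\E^\circ Z_{\mu'}^n)^{1/n}(\E^\circ Z_\mu^n)^{\theta/n}.
\]
Divide by $\E^\circ Z_\mu^n$.
\end{proof}

\subsection{The variational pressure}
Let $\phi_{i,\theta}(Q)$ be the function $f_\theta$ of the single spin $i$ in a field $Q\ge0$. Then $f_\theta(\bQ)=\sum_i\phi_{i,\theta}(Q_i)$. In particular $\phi_{i,0}=2\psi_i$, where
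\[
\psi_i(Q):=\E\log\int e^{\sqrt Qz\sigma+Q\sigma\sigma_i^*-Q\sigma^2/2}\rho_i(d\sigma),\qquad z\sim\mathcal N(0,1).
\]
We have $\phi_{i,\theta}(0)=0$, $\phi_{i,\theta}'(0)=a_i$, $0\le\phi'_{i,\theta}\le1$ and $0\le\phi''_{i,\theta}\le4$. For $x\in[0,1]$ set
\[
\phi^*_{i,\theta}(x):=\sup_{Q\ge0}\big(Qx-\phi_{i,\theta}(Q)\big)\in[0,\infty].
\]
This function is non-decreasing and lower semicontinuous. It is the Legendre transform of the convex function $Q\mapsto\phi_{i,\theta}(Q_+)$ on $\R$, where $Q_+=\max(Q,0)$. On $[a_i,1]$ it is also the transform of the extension of $\phi_{i,\theta}$ by $a_iQ$ for $Q<0$. That extension has a $4$-Lipschitz derivative, and therefore
\begin{equation}\label{eq:strong}
x\mapsto\phi_{i,\theta}^*(x)-x^2/8\quad\text{is convex on }[a_i,1].
\end{equation}

\begin{definition}[Variational pressure]
We set
\begin{equation}\label{eq:pvar}
\pvar:=\frac1N\max_{\bx\in[0,1]^N}\ \inf_{\bQ\in\R_{\ge0}^N}\Big\{\frac{\xi(\bx)-(\bQ,\bx)}2+\sum_i\psi_i(Q_i)\Big\}.
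\end{equation}
More generally, let $g_\theta:=\max_{\bx\in[0,1]^N}\{\xi(\bx)-\sum_i\phi^*_{i,\theta}(x_i)\}$, so that $g_0=2N\pvar\ge0$.
\end{definition}

\begin{lemma}\label{lem:max}
Problem \eqref{eq:pvar} has a coordinatewise greatest maximizer $\bx$. It is invariant under every permutation of $\Lambda$ that preserves $\mu$ and the $\rho_i$, and it solves the consistency equation
\begin{equation}\label{eq:cons}
x_i=2\psi_i'\big(\partial_i\xi(\bx)\big),\qquad i\in\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
The set of maximizers is compact and non-empty. On $[0,1]^N$ we have $\xi(\bx\vee\bx')+\xi(\bx\wedge\bx')\ge\xi(\bx)+\xi(\bx')$, because the mixed derivatives of $\xi$ are non-negative. For $\sum_i\phi_{i,0}^*(x_i)$ the same relation holds with equality. The set of maximizers is thus closed under $\vee$, and its element with the largest coordinate sum is the greatest one. Invariance follows. Finally, $\xi$ is affine in $x_i$ with slope $Q_i=\partial_i\xi(\bx)\ge0$. So $x_i$ is the largest maximizer of $Q_ix-\phi_{i,0}^*(x)$, which is $\phi_{i,0}'(Q_i)$.
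\end{proof}

\begin{lemma}\label{lem:theta}
For $\theta\in(0,1]$ we have $2N(\bar p_N-\pvar)\le f_\theta(\mu)-g_\theta+C\theta N$.
\end{lemma}
\begin{proof}
Jensen's inequality and Lemma \ref{lem:corr}(i) give $f_0(\mu)\le(1+\theta)f_\theta(\mu)\le f_\theta(\mu)+\theta LN$. It remains to show that $g_\theta\le g_0+C\theta N$.

For one spin in a field $Q\le L$ we have $|\log Z|\le\sqrt L|z|+2L$. The inequality $e^u\le1+u+u^2e^{|u|}$ then gives $\phi_{i,\theta}\le\phi_{i,0}+C\theta$ on $[0,L]$. Given $\bx$, put $x_i'=\min(x_i,\phi'_{i,0}(L))$. Then
\[
\phi^*_{i,\theta}(x_i)+C\theta\ge\max_{0\le Q\le L}\big(Qx_i-\phi_{i,0}(Q)\big)=\phi_{i,0}^*(x_i')+L(x_i-x_i').
\]
Since $\xi(\bx)\le\xi(\bx')+L\sum_i(x_i-x_i')$, the claim follows.
\end{proof}

\section{Interpolation and differential inequality}\label{sec:cavity}

\begin{definition}[Interpolating model]
For $\theta\in(0,1]$, $t\in[0,1]$ and $\bh\in\R_{\ge0}^N$, set
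\[
F(t,\bh):=f_\theta(t\mu+\bh).
\]
The symbols $\nabla F$ and $\nabla^2F$ denote derivatives in $\bh$.
\end{definition}

In this section $\nu$ refers to the couplings $t\mu+\bh$. By Lemma \ref{lem:corr}(i), $\partial_tF=\nu(\xi(\bq))$ and $\nabla F=\nu(\bq)$. The following estimate, proved in Appendix \ref{app:A}, relates the two.

\begin{lemma}[Factorization]\label{lem:cavity}
Uniformly in $\theta$, $t$ and $\bh$,
\[
\big|\nu(\xi(\bq))-\xi(\nu(\bq))\big|\le C\eps N+C\sum_i\Var_\nu\big(\partial_i\xi(\bq)\big).
\]
\end{lemma}

\begin{proposition}[Differential inequality]\label{prop:HJ}
If $(\nabla^2\xi(\bx))^2\preceq B$ for all $\bx\in[-1,1]^N$, then
\begin{equation}\label{eq:HJ}
\partial_tF\le\xi(\nabla F)+C_0\eps N+\frac{C_0}\theta\Tr(B\,\nabla^2F).
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar\bq=\nu(\bq)$. Integrating the Hessian along a segment gives
\[
|\nabla\xi(\bq)-\nabla\xi(\bar\bq)|^2\le\big(\bq-\bar\bq,B(\bq-\bar\bq)\big).
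\]
The sum of variances in Lemma \ref{lem:cavity} is therefore at most $\Tr(B\Cov_\nu(\bq))$. By Lemma \ref{lem:corr}(ii), $\Cov_\nu(\bq)\preceq\frac2\theta\nabla^2F$.
\end{proof}

\section{Solution of the model}\label{sec:solution}
We begin by showing that a small family of trial fields suffices to linearize $\xi$ at every magnetization. No convexity of $\xi$ is involved.

\begin{lemma}[Linearization]\label{lem:lin}
Let $s\in(0,1]$ and $\theta\in[0,1]$. There is a set $\mathcal Q\subset[-L,L]^N$ with $\log|\mathcal Q|\le3pNs\log(e/s)$ such that, for every $\bmm\in[-1,1]^N$, some $\bQ\in\mathcal Q$ satisfies
\begin{equation}\label{eq:lin}
\xi(\bmm)-(\bQ,\bmm)+f_\theta(\bQ_+)\le g_\theta+6N\sqrt{\eps s^{1-p}} .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\bmm$. For $\bx\in[0,1]^N$ put $\bQ(\bx):=\int_0^1\nabla\xi(\bx+v(\bmm-\bx))\,dv$, so that
\[
\xi(\bmm)-(\bQ(\bx),\bmm)=\xi(\bx)-(\bQ(\bx),\bx).
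\]
Associate with $\bx$ the subdifferential of the convex function $\bQ\mapsto f_\theta(\bQ_+)$ at $\bQ(\bx)$. This correspondence has a closed graph and non-empty convex values in $[0,1]^N$. By Kakutani's theorem it has a fixed point $\bx$. With $\bQ=\bQ(\bx)$, the left side of \eqref{eq:lin} equals $\xi(\bx)-\sum_i\phi^*_{i,\theta}(x_i)\le g_\theta$. That left side is $2$-Lipschitz in $\bQ$ for the $\ell^1$ norm. It remains to approximate all the vectors $\bQ(\bx)$ within $3N\sqrt{\eps s^{1-p}}$ in $\ell^1$.

We first cover the gradients, by Maurey's sampling argument. Given $\bx\in[-1,1]^N$, let $X_j$ be independent, equal to $\operatorname{sign}(x_j)/s$ with probability $s|x_j|$ and to $0$ otherwise. Then $X_j$ has mean $x_j$ and second moment at most $1/s$, and $\nabla\xi(X)$ has mean $\nabla\xi(\bx)$. For $A,A'\ni i$, the covariance of $X_{A\setminus\{i\}}$ and $X_{A'\setminus\{i\}}$ vanishes unless $A$ and $A'$ share a second site, and it is always at most $s^{1-p}$. Hence
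\[
\Var\partial_i\xi(X)\le s^{1-p}\sum_j\kappa_{ij}^2 .
\]
By the Cauchy--Schwarz and Markov inequalities, some realization of $X$ has at most $3sN$ non-zero entries and satisfies $\|\nabla\xi(X)-\nabla\xi(\bx)\|_1\le3N\sqrt{\eps s^{1-p}}$. The number of vectors in $\{0,\pm1/s\}^N$ with at most $3sN$ non-zero entries is at most $s^{-3sN}(1+2s)^N\le(e/s)^{3sN}$. Let $\mathcal Q_0$ consist of the values of $\nabla\xi$ at these vectors, with entries truncated to $[-L,L]$. Truncation does not increase the error.

The integrand defining $\bQ(\bx)$ is a polynomial in $v$ of degree less than $p$. By $p$-point Gauss quadrature, $\bQ(\bx)$ is a convex combination, with fixed weights, of $p$ gradients at points of $[-1,1]^N$. Take for $\mathcal Q$ the combinations of $p$ elements of $\mathcal Q_0$ with these weights.
\end{proof}

\begin{theorem}[Thermodynamic limit]\label{thm:limit}
Assume \eqref{eq:L}. For every $N$ and all probability measures $\rho_i$ on $[-1,1]$,
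\begin{equation}\label{eq:main}
0\le\bar p_N-\pvar\le C\eps^{1/(4p)} .
\end{equation}
Suppose in addition that all the $\rho_i$ equal a measure $\rho$ that is not a point mass, and that $\mu_{\{i\}}\ge h_0>0$ for all $i$. Then
\begin{equation}\label{eq:nec}
\bar p_N-\pvar\ge c\,\eps^2,\qquad c=c(p,L,\rho,h_0)>0 .
\end{equation}
Along any sequence of such models with $p,L,\rho,h_0$ fixed, $\bar p_N-\pvar\to0$ if and only if $\eps\to0$.
\end{theorem}

\begin{proof}
We prove the two bounds in \eqref{eq:main}, and then \eqref{eq:nec}.

\paragraph{Lower bound.} By convexity of $f_0$, any trial couplings $\lambda\ge0$ satisfy
\begin{equation}\label{eq:GB}
f_0(\mu)\ge f_0(\lambda)-(\lambda,\nabla f_0(\lambda))+\sum_A\mu_A\,\partial_Af_0(\lambda).
\end{equation}
Let $\bx$ be the maximizer of Lemma \ref{lem:max}, and take $\lambda=\bQ:=\nabla\xi(\bx)$. The sites are then independent, so $\partial_Af_0(\bQ)=x_A$ by \eqref{eq:cons}. The right side of \eqref{eq:GB} equals $\xi(\bx)-\sum_i\phi_{i,0}^*(x_i)=g_0$.

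\paragraph{Upper bound.} If $\eps=0$ there are only fields, and $\bar p_N=\pvar$. Since $\bar p_N\le L/2$, we may assume $0<\eps\le1$. Set
\[
\theta:=\eps^{1/(4p)},\qquad\tau:=\frac{\theta^2}{2L},\qquad\tilde\mu:=\mu+\theta\one ,
\]
and apply Lemma \ref{lem:lin} with $s=\eps^{2/(2p-1)}$. Then $\log|\mathcal Q|\le C\theta^4N$, and the last term in \eqref{eq:lin} is at most $6\theta N$. For every $\bmm$ we thus have
\[
1\le\sum_{\bQ\in\mathcal Q}e^{\tau(g_\theta+6\theta N-f_\theta(\bQ_+))}\,e^{\tau((\bQ,\bmm)-\xi(\bmm))}.
\]
In the model with couplings $\tilde\mu$, take the Gibbs average, raise it to the power $\theta$ and apply $\E_\theta$. As $u\mapsto u^\theta$ is subadditive,
\begin{equation}\label{eq:union}
1\le\sum_{\bQ\in\mathcal Q}e^{\theta\tau(g_\theta+6\theta N-f_\theta(\bQ_+))}\ \E_\theta\Big[\big\langle e^{\tau((\bQ,\bmm)-\xi(\bmm))}\big\rangle^\theta\Big].
\end{equation}

We apply Lemma \ref{lem:corr}(iv) to $\tilde\mu$ with $u=\tau(\bQ-\mu)$. This is allowed because $\tau\le1/2$ and $\tau L\le\theta$. Coordinatewise,
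\[
\mu'=\tilde\mu+2u+\frac{u^2}{\tilde\mu}\le(1-2\tau)\tilde\mu+2\tau(\bQ_++\theta\one)+\frac{u^2}{\tilde\mu},
\]
and
\[
\sum_A\frac{u_A^2}{\tilde\mu_A}\le\tau^2\Big(LN+\frac{4L^2N}\theta\Big)\le C\tau\theta N .
\]
The function $f_\theta$ is non-decreasing, $1$-Lipschitz in $\ell^1$ and convex. Therefore
\[
f_\theta(\mu')-f_\theta(\tilde\mu)\le2\tau\big(f_\theta(\bQ_+)-f_\theta(\tilde\mu)+C\theta N\big).
\]
The terms $f_\theta(\bQ_+)$ now cancel in \eqref{eq:union}, which becomes
\[
1\le|\mathcal Q|\exp\big(\theta\tau(g_\theta-f_\theta(\tilde\mu)+C\theta N)\big).
\]
Since $\log|\mathcal Q|/(\theta\tau)\le C\theta N$, we get $f_\theta(\mu)\le f_\theta(\tilde\mu)\le g_\theta+C\theta N$. Lemma \ref{lem:theta} completes the proof of \eqref{eq:main}.

\paragraph{Necessity.} In this step constants may also depend on $\rho$ and $h_0$, and we assume $\eps>0$. We improve the trial system in \eqref{eq:GB} by coupling disjoint pairs of sites.

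Keep $\bx$ and $\bQ=\nabla\xi(\bx)\in[h_0,L]^N$ from the lower bound. Let $V_i$ be the Gibbs variance of a single spin in the field $Q_i$, and set $d_i:=\E V_i^2=\phi_{i,0}''(Q_i)$. Since $\rho$ is not a point mass, $\phi''_{i,0}$ is continuous and strictly positive. Hence $d_i\ge c$ and $x_i\ge\phi_{i,0}'(h_0)\ge c$.

For a pair $e=\{i,j\}$ and $\gamma\in[0,h_0]$, consider the two-spin system with couplings
\[
\lambda(\gamma)=(\lambda_i,\lambda_j,\lambda_e):=(Q_i-\gamma x_j,\ Q_j-\gamma x_i,\ \gamma).
\]
Let $r(\gamma)=(r_i,r_j,r_e):=\nabla f_0(\lambda(\gamma))$. At $\gamma=0$ the two sites are independent, and
\[
\Gamma_{ij}=0,\qquad\Gamma_{ie}=V_i\langle\sigma_j\rangle,\qquad\Gamma_{ee}=V_iV_j+V_i\langle\sigma_j\rangle^2+V_j\langle\sigma_i\rangle^2 .
\]
By \eqref{eq:hess} and $\E\langle\sigma_i\rangle^4\ge x_i^2$,
\[
r_i'(0)=r_j'(0)=0,\qquad r_e'(0)=\E\Gamma_{ee}^2-d_ix_j^2-d_jx_i^2\ge d_id_j .
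\]
The second and third derivatives of $f_0$ are bounded, by \eqref{eq:ibp}. In particular the $\gamma$-derivative of $f_0(\lambda)-(\lambda,r)$, which is $-(\lambda,r')$, is $O(\gamma)$. For small $\gamma$ we conclude that
\begin{gather*}
r_i\ge x_i-C\gamma^2,\qquad r_j\ge x_j-C\gamma^2,\qquad r_e\ge x_ix_j+c\gamma,\\
f_0(\lambda)-(\lambda,r)\ge-\phi^*_{i,0}(x_i)-\phi^*_{j,0}(x_j)-C\gamma^2 .
\end{gather*}

Let $\mathcal M$ be a matching of $\Lambda$. Define trial couplings $\lambda$ by placing this system, with a small parameter $\gamma_e$, on each $e\in\mathcal M$. At an unmatched site keep the field $Q_i$ and set $r_i=x_i$. Then $\partial_Af_0(\lambda)$ is the product of the $r_e$ over the pairs of $\mathcal M$ inside $A$ and of the $r_i$ over the remaining sites of $A$. Thus
\[
\partial_Af_0(\lambda)\ge x_A+c\sum_{e\in\mathcal M,\ e\subset A}\gamma_e-C\sum_{e\in\mathcal M,\ e\cap A\ne\emptyset}\gamma_e^2 .
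\]
By \eqref{eq:GB} and \eqref{eq:L}, $f_0(\mu)-g_0\ge\sum_{e\in\mathcal M}(c\gamma_e\kappa_e-C\gamma_e^2)$. Taking $\gamma_e$ to be a small constant multiple of $\kappa_e$ gives $f_0(\mu)-g_0\ge c\sum_{e\in\mathcal M}\kappa_e^2$.

It remains to choose $\mathcal M$. The pairs with $\kappa_{ij}\le\eps/(2pL)$ contribute at most $\eps N/2$ to $\sum_{i,j}\kappa_{ij}^2$. The other pairs form a graph of degree at most $2p^2L^2/\eps$, which is a union of at most $4p^2L^2/\eps$ matchings. One of these has $\sum_e\kappa_e^2\ge\eps^2N/(16p^2L^2)$, and \eqref{eq:nec} follows.
\end{proof}

\begin{remark}[The elliptic multi-species model]
Take Ising spins, species $\Lambda_1,\dots,\Lambda_K$ of relative sizes $\alpha_r$, and couplings $\mu_{\{i\}}=h_r$, $\mu_{\{i,j\}}=\mu_{rs}/N$ for $i\in\Lambda_r$, $j\in\Lambda_s$. Up to diagonal terms, which shift the pressure by $O(1/N)$, this is the model of \cite{ACCM}. Here $\eps=O(1/N)$. With $\Delta_{rs}=\alpha_r\mu_{rs}\alpha_s$, Lemma \ref{lem:max} gives
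\[
\pvar=\max_{\bx\in[0,1]^K}\Big\{\frac{(\bx,\Delta\bx)}4+\sum_r\frac{\alpha_r}2\big(h_rx_r-\phi^*_{1,0}(x_r)\big)\Big\}+O(1/N).
\]
If $\Delta\succeq0$, write $(\bx,\Delta\bx)=\sup_{\bu\ge0}\{2(\bu,\Delta\bx)-(\bu,\Delta\bu)\}$ and maximize over $\bx$ first. The maximum becomes
\[
\sup_{\bu\ge0}\Big\{\sum_r\alpha_r\psi_1\big((\Delta\bu)_r/\alpha_r+h_r\big)-\frac{(\bu,\Delta\bu)}4\Big\}.
\]
After the shift described in Section \ref{sec:def}, this is the formula in the main theorem of \cite{ACCM}.
\end{remark}

\begin{remark}[A lattice example]
For a vertex-transitive model, Lemma \ref{lem:max} makes \eqref{eq:pvar} one-dimensional. For instance, put Ising spins on the edges of $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell\ge4$ and $d\ge2$, and set $\mu_A=2t/(d-1)$ for each plaquette $A$. This is the Gaussian random-plaquette gauge model, and $\eps=24t^2/(d-1)$. As $d\to\infty$, uniformly in $\ell$, its pressure converges to $\frac12\max_{0\le x\le1}\{tx^4-\phi_{1,0}^*(x)\}$. This is also the limit for the fully connected $4$-spin model.
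\end{remark}

\begin{remark}
The fields cannot be omitted in \eqref{eq:nec}. Consider a weakly coupled SK model, without field, in the Ising variables $\sigma_{2i-1}\sigma_{2i}$. Its pressure tends to zero, by \eqref{eq:main} applied to these variables and the bound $\phi^*_{1,0}(x)\ge x^2/8$. Viewed as a four-body model it therefore satisfies $0\le\pvar\le\bar p_N\to0$, although $\eps$ stays of order one.
\end{remark}

We turn to the sharp rates. Let $\omega(b):=\sqrt{b\log(e/b)}$ for $0<b\le1$, with $\omega(0):=0$ and $\omega(b):=1$ for $b>1$. This function is concave and non-decreasing.

\begin{theorem}[Finite-size error]\label{thm:rate}
Assume \eqref{eq:L}, and let the $\rho_i$ be arbitrary probability measures on $[-1,1]$. If a matrix $B$ satisfies $(\nabla^2\xi(\bx))^2\preceq B$ for all $\bx\in[-1,1]^N$, then
\begin{equation}\label{eq:rate}
0\le\bar p_N-\pvar\le C\,\omega\big(N^{-1}\Tr B\big).
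\end{equation}
In particular:
\begin{enumerate}
\item[(a)] if $p=2$, then $\bar p_N-\pvar\le C\,\omega(\eps)$;
\item[(b)] if $\Lambda$ is partitioned into $K$ species of arbitrary sizes, and $\mu$ is invariant under permutations within each species, then $\bar p_N-\pvar\le C\,\omega(K/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=N^{-1}\Tr B$, and note that $\eps\le b$. We may assume $0<b\le1$. Take $\theta:=\omega(b)\in[b,1]$, so that
\begin{equation}\label{eq:scale}
\frac b\theta\log\frac e\theta\le\theta .
\end{equation}
By Lemma \ref{lem:theta}, it suffices to show that $f_\theta(\mu)\le g_\theta+C\theta N$. We do so by comparing $F$ with a smoothed variational pressure.

\paragraph{Truncation of $B$.} Let $\Pi$ be the spectral projection of $B$ on $(1/256,\infty)$. Its rank is at most $256\,bN$. Write $\mathsf H=\nabla^2\xi(\bx)$. Then
\[
|\mathsf H\bu|\le pL|\Pi\bu|+(\bu,B(I-\Pi)\bu)^{1/2}\le pL|\Pi\bu|+|\bu|/16 .
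\]
It follows that
\begin{equation}\label{eq:trunc}
\mathsf H^2\preceq B':=2p^2L^2\Pi+2B(I-\Pi),\qquad\mathsf H\preceq4p^2L^2\Pi+\tfrac18I .
\end{equation}
We use Proposition \ref{prop:HJ} with $B'$. The matrix $\tilde B:=C_0B'$ satisfies $\|\tilde B\|\le C_1$ and $\Tr\tilde B\le C_1bN$.

\paragraph{Smoothing.} On $D:=\prod_i[a_i,1]$ define
\[
\mathcal L_{t,\bh}(\bx):=t\xi(\bx)+(\bh,\bx)-\sum_i\phi_{i,\theta}^*(x_i),\qquad g(t,\bh):=\max_D\mathcal L_{t,\bh}.
\]
Then $g(0,\bh)=F(0,\bh)$ and $g(1,\bh)\le g_\theta+\sum_ih_i$ for $\bh\ge0$.

Choose a $\sqrt{\theta N}$-net $\mathcal W$ of the ball of radius $\sqrt N$ in the range of $\Pi$, with $|\mathcal W|\le(3/\sqrt\theta)^{256bN}$. Put $\beta:=\theta/(8C_1)$. By \eqref{eq:scale}, $\beta^{-1}\log|\mathcal W|\le C\theta N$. Define
\[
V_w(t,\bh):=\max_{\bx\in D}\big\{\mathcal L_{t,\bh}(\bx)-2p^2L^2|\Pi\bx-w|^2\big\},\qquad\Phi:=\frac1\beta\log\sum_{w\in\mathcal W}e^{\beta V_w}.
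\]
Since $g-C\theta N\le\max_wV_w\le g$, we have
\begin{equation}\label{eq:Phi}
|\Phi-g|\le C\theta N .
\end{equation}

By \eqref{eq:strong} and \eqref{eq:trunc}, the function maximized in $V_w$ remains concave after adding $|\bx|^2/16$. It therefore has a unique maximizer $\bx_w$, which is continuous in $(t,\bh)$. Moreover $\partial_tV_w=\xi(\bx_w)$, $\nabla V_w=\bx_w$, and
\[
V_w(t,\bh+\bu)\le V_w(t,\bh)+(\bu,\bx_w)+4|\bu|^2 .
\]
Let an overline denote the average over $w$ with weights proportional to $e^{\beta V_w}$. Let $\bar\bx$ and $\Sigma$ be the mean and covariance matrix of $\bx_w$, and let $\bar\xi:=\overline{\xi(\bx_w)}$. Then $\partial_t\Phi=\bar\xi$ and, as $\bu\to0$,
\begin{equation}\label{eq:second}
\Phi(t,\bh+\bu)\le\Phi(t,\bh)+(\bu,\bar\bx)+\tfrac12\big(\bu,(\beta\Sigma+8I)\bu\big)+o(|\bu|^2).
\end{equation}
The entropy of the weights is at most $\log|\mathcal W|$. Hence
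\begin{equation}\label{eq:near}
\overline{\mathcal L_{t,\bh}(\bx_w)}\ge\overline{V_w}\ge\Phi-\beta^{-1}\log|\mathcal W|\ge g-C\theta N .
\end{equation}

\paragraph{Comparison.} To stay away from the boundary of the orthant, introduce the barrier
\[
W(\bh):=\sum_i\Big(\theta h_i-\eta_i-\eta_i\log\frac{\theta h_i}{\eta_i}\Big)\ge0,\qquad\eta_i:=\frac{b+24\tilde B_{ii}}\theta .
\]
By \eqref{eq:scale}, $\log(e/\theta)\sum_i\eta_i\le C\theta N$.

We have $F(t,\bh)\le F(0,\bh)+LN\le g(t,\bh)+LN$, so $F-\Phi$ is bounded above. For $\zeta>0$, the function $F-\Phi-W-\zeta t$ therefore attains its maximum on $[0,1]\times(0,\infty)^N$. Suppose it does so at a point $(t,\bh)$ with $t>0$. We will show that $\zeta\le C_2\theta N$.

Let $\bar\bq=\nabla F(t,\bh)\in[0,1]^N$. Maximality and \eqref{eq:second} give
\begin{equation}\label{eq:opt}
\frac{\eta_i}{h_i}=\bar x_i-\bar q_i+\theta,\qquad\nabla^2F\preceq\beta\Sigma+8I+\diag\Big(\frac{\eta_i}{h_i^2}\Big),\qquad\partial_tF\ge\bar\xi+\zeta .
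\end{equation}
Insert these relations in \eqref{eq:HJ}. By the choice of $\beta$ and $\eta_i$,
\begin{equation}\label{eq:zeta}
\zeta\le\xi(\bar\bq)-\bar\xi+\frac18\Tr\Sigma+\frac1{24}\sum_i\Big(\frac{\eta_i}{h_i}\Big)^2+C\theta N .
\end{equation}

Let $x_i'$ be the point of $[a_i,\bar x_i]$ nearest to $\bar q_i$, and let $\delta_i:=(a_i-\bar q_i)_+$. The first relation in \eqref{eq:opt} implies
\begin{equation}\label{eq:proj}
\bar q_i\le x_i'+\theta,\qquad\max(\bar x_i-x_i',\,\delta_i)\le\frac{\eta_i}{h_i}\le(\bar x_i-x_i')+\delta_i+\theta .
\end{equation}
In particular $\xi(\bar\bq)\le\xi(\bx')+L\theta N$. By Lemma \ref{lem:corr}(iii),
\[
\delta_i^2\le8\theta(L+h_i)\delta_i\le8\theta(L+\eta_i).
\]
With $\mathcal V:=\Tr\Sigma+|\bar\bx-\bx'|^2$, inequality \eqref{eq:zeta} thus becomes
\begin{equation}\label{eq:zeta2}
\zeta\le\xi(\bx')-\bar\xi+\tfrac18\mathcal V+C\theta N .
\end{equation}

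The term $\mathcal V/8$ must be absorbed by $\bar\xi-\xi(\bx')$, although $\xi$ need not be convex. This is possible because the points $\bx_w$ nearly maximize $\mathcal L_{t,\bh}$ on average. By \eqref{eq:strong}, the monotonicity of $\phi_{i,\theta}^*$ and $\bx'\le\bar\bx$,
\[
\sum_i\overline{\phi^*_{i,\theta}(x_{w,i})}\ge\sum_i\phi^*_{i,\theta}(\bar x_i)+\tfrac18\Tr\Sigma\ge\sum_i\phi^*_{i,\theta}(x_i')+\tfrac18\mathcal V .
\]
Also $(\bh,\bar\bx-\bx')\le\sum_i\eta_i$, by \eqref{eq:proj}. Combining these bounds with \eqref{eq:near} and $g\ge\mathcal L_{t,\bh}(\bx')$ gives
\[
t\big(\bar\xi-\xi(\bx')\big)\ge\tfrac18\mathcal V-C_3\theta N .
\]
If the right side is non-negative, the factor $t\le1$ can be dropped. Otherwise $\mathcal V\le8C_3\theta N$, and Taylor's formula gives
\[
\bar\xi-\xi(\bx')\ge\bar\xi-\xi(\bar\bx)\ge-\tfrac12pL\Tr\Sigma\ge-C\theta N .
\]
In both cases $\bar\xi-\xi(\bx')\ge\frac18\mathcal V-C\theta N$. So \eqref{eq:zeta2} yields $\zeta\le C_2\theta N$, with $C_2$ independent of $\zeta$.

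For $\zeta=2C_2\theta N$ the maximum must therefore lie at $t=0$, where it is at most $C\theta N$ by \eqref{eq:Phi}. Now evaluate at $t=1$ and $\bh=\boldsymbol\eta$. Since $W(\boldsymbol\eta)\le\log(1/\theta)\sum_i\eta_i$,
\[
f_\theta(\mu)\le F(1,\boldsymbol\eta)\le\Phi(1,\boldsymbol\eta)+W(\boldsymbol\eta)+C\theta N\le g_\theta+C\theta N .
\]
This proves \eqref{eq:rate}.

\paragraph{The two special cases.} For (a) the Hessian is the constant matrix $\kappa$, and we take $B=\kappa^2$.

For (b), let $N(i)$ be the size of the species of $i$, and let $\mathsf P$ be the projection that averages within each species. If $i\ne i'$ belong to the same species, symmetry and multilinearity give
\[
\partial_i\xi-\partial_{i'}\xi=(x_{i'}-x_i)\,\partial_i\partial_{i'}\xi .
\]
On $[-1,1]^N$ the gradient of this polynomial has $\ell^1$ norm at most $2p\kappa_{ii'}$. Averaging over $i'$, we see that row $i$ of $\mathsf E:=(I-\mathsf P)\mathsf H$ has $\ell^1$ norm at most $2p^2L/N(i)$. Each column of $\mathsf E$ has $\ell^1$ norm at most $2pL$. The Cauchy--Schwarz inequality then gives
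\[
|\mathsf E^{\mathsf T}\bu|^2\le4p^3L^2\sum_i\frac{u_i^2}{N(i)} .
\]
Since $\mathsf H=\mathsf H\mathsf P+\mathsf E^{\mathsf T}$, we may take $B=2p^2L^2\mathsf P+8p^3L^2\diag(1/N(i))$. Its trace is at most $CK$, and $\omega(CK/N)\le C\omega(K/N)$ for $C\ge1$.
\end{proof}

\section{Perspectives and conclusions}\label{sec:concl}
The Hamiltonian \eqref{eq:H} describes the Bayes-optimal estimation of $\sigma^*$ from the noisy products $y_A$. The mutual information of this problem is
\[
I(\sigma^*;y)=\tfrac12\xi(\mathbf v)-N\bar p_N,\qquad v_i=\int\sigma^2\,d\rho_i .
\]
Theorem \ref{thm:limit} therefore determines it, up to $o(N)$, for rank-one spiked matrices and tensors with independent bounded signal entries. The signal-to-noise profile need only satisfy \eqref{eq:L} and $\eps\to0$. It may be sparse and indefinite, and it need not converge to a kernel.

We do not expect the exponent $1/(4p)$ in \eqref{eq:main} to be optimal, and we do not know whether the logarithm in Theorem \ref{thm:rate} can be removed. The optimality in Appendix \ref{app:B} concerns the worst case over each class and comes from first order transitions. It leaves room for faster rates for particular priors or away from transitions. Vector spins, which \cite{CMX} covers for an order parameter of fixed dimension, are not treated here.

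\appendix
\numberwithin{equation}{section}
\section{Appendix: Proof of the Factorization Lemma}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
Fix a non-empty set $S$ of at most $p$ sites, and put
\[
\kappa_S:=\sum_{\{i,j\}\subset S}\kappa_{ij}\le C,\qquad\mathcal D_S:=\kappa_S+\sum_{i\in S}\Var_\nu\big(\partial_i\xi(\bq)\big).
\]
It is enough to prove that
\begin{equation}\label{eq:fact}
\Big|\nu(q_S)-\prod_{i\in S}\nu(q_i)\Big|\le C\mathcal D_S .
\end{equation}
The lemma then follows on summing against $\mu_S$, since $\sum_S\mu_S\kappa_S=\eps N/2$ and $\sum_{S\ni i}\mu_S\le L$.

\paragraph{Decoupling the sites of $S$.} Let $\lambda^1=t\mu+\bh$. Obtain $\lambda^0$ from it by deleting the term $t\mu_A$ for every $A$ that meets $S$, and adding a field $Q_i$ at each $i\in S$. Let $\nu_v$ be the average $\nu$ for the couplings $\lambda^v=v\lambda^1+(1-v)\lambda^0$.

The partition function $Z_{\lambda^0}$ splits into independent factors. So under $\nu_0$ the replicas at the individual sites of $S$ and those on $\Lambda\setminus S$ are mutually independent. The law of the latter does not depend on the $Q_i$. We can therefore choose
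\[
Q_i:=\nu_0(G_i)\in[0,L],\qquad\text{where}\quad G_i:=t\sum_{A:\,A\cap S=\{i\}}\mu_A\,q_{A\setminus\{i\}}
\]
and $q_\emptyset=1$. Note that $|G_i-t\partial_i\xi(\bq)|\le\kappa_S$, and that
\begin{equation}\label{eq:U}
U:=\sum_A(\lambda_A^1-\lambda_A^0)q_A=\sum_{i\in S}q_i(G_i-Q_i)+U',\qquad|U'|\le\kappa_S .
\end{equation}

Put $\tilde\nu_v(G):=\nu_v(G)\,\E^\circ Z_{\lambda^v}^n/\E^\circ Z_{\lambda^0}^n$. Let $G$ depend on at most four replicas. By \eqref{eq:ibp}, $\frac d{dv}\tilde\nu_v(G)$ is a linear combination, with bounded coefficients, of boundedly many terms $\tilde\nu_v(GU^{ll'})$. Here $U^{ll'}$ is $U$ evaluated on the replicas $l\ne l'$. Since $|U|\le C$, Gronwall's lemma gives
\begin{equation}\label{eq:gron}
\tilde\nu_v(G)\le C\tilde\nu_{v'}(G)\qquad\text{for }G\ge0\text{ and }v,v'\in[0,1].
\end{equation}

\paragraph{Expansion to second order.} Let $G$ be one of $1$, $q_S$, or $q_i$ with $i\in S$. By independence, \eqref{eq:U} and the choice of $Q_i$, the derivative of $\tilde\nu_v(G)$ at $v=0$ is at most $C\kappa_S$ in absolute value. By symmetry of the replicas and \eqref{eq:gron},
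\[
\Big|\frac{d^2}{dv^2}\tilde\nu_v(G)\Big|\le C\tilde\nu_v(U^2)\le C\nu_0(U^2)\le C\kappa_S+C\sum_{i\in S}\Var_{\nu_0}(G_i).
\]
Using \eqref{eq:gron} again,
\[
\Var_{\nu_0}(G_i)\le\nu_0\big((G_i-\nu(G_i))^2\big)\le C\Var_\nu(G_i)\le C\mathcal D_S .
\]
Hence $|\tilde\nu_1(G)-\nu_0(G)|\le C\mathcal D_S$. We have $\tilde\nu_1(G)=\tilde\nu_1(1)\nu(G)$, and the case $G=1$ shows that $|\tilde\nu_1(1)-1|\le C\mathcal D_S$. Therefore $|\nu(G)-\nu_0(G)|\le C\mathcal D_S$. Since $\nu_0(q_S)=\prod_{i\in S}\nu_0(q_i)$, this proves \eqref{eq:fact}.
\end{proof}

\section{Appendix: one species at a first order transition}\label{app:B}
Consider either of the following two cases:
\begin{enumerate}
\item Ising spins and a fixed $p\ge3$;
\item $p=2$ and $\rho_i=\frac{98}{100}\delta_0+\frac1{100}(\delta_1+\delta_{-1})$.
\end{enumerate}
On $M\ge p$ sites, let $\mu_A^M=M\binom Mp^{-1}$ if $|A|=p$, and $\mu_A^M=0$ otherwise.

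\begin{proposition}\label{prop:sharp}
In both cases there are $t_c,c>0$ with the following property. For all $K\ge1$ and $M\ge p$, the model on $N=KM$ sites formed by $K$ non-interacting copies of $t_c\mu^M$ satisfies
\[
\bar p_N-\pvar\ge c\sqrt{K/N}.
\]
This model has $K$ species, weighted degrees $pt_c$, and $\eps=t_c^2p^2(p-1)^2/(M-1)$. Thus the bounds (a) and (b) of Theorem \ref{thm:rate} are optimal up to their logarithmic factors.
\end{proposition}
\begin{proof}
Both $f_0$ and $g_0$ are additive over the copies, so we take $K=1$. Write $\phi=\phi_{1,0}$ and $\varphi(t)=f_0(t\mu^M)$. By Lemma \ref{lem:max}, the value of $g_0$ for the couplings $t\mu^M$ is $M\max_{0\le x\le1}\{tx^p-\phi^*(x)\}$. Set
\[
t_c:=\inf_{0<x\le1}\frac{\phi^*(x)}{x^p}.
\]

\paragraph{The variational pressure has a kink at $t_c$.} The prior is centered, so $\phi^*(x)\ge x^2/8$ and $t_c>0$. Let $v$ be the variance of the prior and $\mathcal S$ its entropy. Keeping only the term $\sigma=\sigma^*$ in the one-spin partition function gives $\phi(Q)\ge Qv-2\mathcal S$. Hence $\phi^*(v)\le2\mathcal S$ and $t_c\le2\mathcal S/v^p$.

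In the first case, $\phi^*(x)/x^p\to\infty$ as $x\to0$. In the second, $\phi''(0)=v^2$ and $\mathcal S<1/4$, so the choice $Q=x/v^2$ gives
\[
\liminf_{x\to0}\frac{\phi^*(x)}{x^2}\ge\frac1{2v^2}>t_c .
\]
In both cases, by lower semicontinuity, the infimum is attained at some $x_c>0$. Thus $g_0=0$ at $t_c$, and the lower bound in \eqref{eq:main} gives
\begin{equation}\label{eq:kink}
\varphi(t_c+\delta)\ge M\delta x_c^p,\qquad\varphi(t_c-\delta)\ge0\qquad(0\le\delta\le t_c/2).
\end{equation}

\paragraph{The finite system rounds the kink.} Since $\langle\sigma_A\rangle=\E[\sigma_A^*\mid y]$,
\[
\varphi'(t)=\max_{\hat\sigma}\ \E\sum_A\mu_A^M\big(2\sigma_A^*\hat\sigma_A(y)-\hat\sigma_A(y)^2\big),
\]
where the maximum is over measurable functions $\hat\sigma_A$ with values in $[-1,1]$. The sum is bounded by $3M$ in absolute value. The laws of $(\sigma^*,y)$ at parameters $t$ and $t'$ are within total variation distance $|\sqrt t-\sqrt{t'}|\sqrt M$, because given $\sigma^*$ they are Gaussian shifts by at most that length. Hence $|\varphi''|\le CM^{3/2}$ on $[t_c/2,3t_c/2]$. Together with \eqref{eq:kink} this gives
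\[
2\varphi(t_c)\ge M\delta x_c^p-CM^{3/2}\delta^2 .
\]
Taking $\delta$ to be a small multiple of $M^{-1/2}$ yields $\varphi(t_c)\ge2c\sqrt M$, which is the claim.
\end{proof}

\end{document}
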